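\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zpl}{\mathbb{Z}_+}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dw}{d_{\mathrm{W}}}
\newcommand{\pb}{\overline{p}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short coupling proof of Roos's total variation bound\\
for random diagonal sums of Bernoulli matrices}
\author{Claude}
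\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Roos's bound for the total variation distance
between a Poisson distribution and the distribution of the sum along a
uniformly random diagonal of a matrix of independent Bernoulli variables.
The bound is read off from a size-bias coupling that applies at most one
transposition. The only result used without proof is the classical estimate
for the solution of the Stein--Chen equation. The coupling also sharpens the
bound slightly for some matrices, and it gives the corresponding
Wasserstein bound.
\end{abstract}

\section{Introduction and review of earlier results}\label{s:intro}

Fix an integer $n\geq2$ and a nonzero matrix
$(p_{j,r})\in[0,1]^{n\times n}$. All row and column indices run through
$\{1,\dots,n\}$. Consider Bernoulli variables $X_{j,r}$ with means $p_{j,r}$
and a uniform random permutation $\pi$ of $\{1,\dots,n\}$, all mutually
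independent. The random diagonal sum, the row averages and the mean are
\[
S_n=\sum_j X_{j,\pi(j)},\qquad
\pb_j=\frac1n\sum_r p_{j,r},\qquad
\lambda=\EE S_n=\sum_j\pb_j>0.
\]
We compare the distribution $P^{S_n}$ of $S_n$ with the Poisson distribution
$\Po(\lambda)$. For distributions $Q_1,Q_2$ on $\Zpl=\{0,1,2,\dots\}$ with
finite means, put
\[
\dtv(Q_1,Q_2)=\sup_{A\subseteq\Zpl}|Q_1(A)-Q_2(A)|,\qquad
\dw(Q_1,Q_2)=\sup_h\Bigl|\int h\,\mathrm{d}Q_1-\int h\,\mathrm{d}Q_2\Bigr|,
\]
where $h$ ranges over the $1$-Lipschitz functions on $\Zpl$.

Explicit estimates of $\dtv(P^{S_n},\Po(\lambda))$ go back to Chen
\cite[Theorem 2.1]{Chen}. For matrices $(p_{j,r})$ of zeros and ones, they
were refined by coupling arguments in Barbour and Holst
\cite[Theorem 7.1]{BH} and then in Barbour, Holst and Janson
\cite[Theorem 4.A]{BHJ}, whose bound is
\begin{equation}\label{e:bhj}
\dtv(P^{S_n},\Po(\lambda))\leq\frac{1-\ee^{-\lambda}}{\lambda}
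\Bigl(\frac{n-2}{n}(\lambda-\Var S_n)+\frac{2\lambda^2}{n}\Bigr).
\end{equation}
Roos \cite[Theorem 2.1 and Lemma 2.1]{Roos} obtained a bound that holds for
all $(p_{j,r})$ and never exceeds the one in \eqref{e:bhj}. Its three forms
are \eqref{e:one}--\eqref{e:three} below. His proof uses no coupling. By
repeated conditioning and symmetrization, he expands
$\EE(\lambda g(S_n+1)-S_ng(S_n))$ in terms of diagonal sums with one or two
rows removed. He then estimates this expansion and brings in $\Var S_n$
through a separate calculation of covariances. The expansion also serves for
his local and second-order bounds, which are not treated here.

Our purpose is to prove his Theorem 2.1 without the expansion and without
the covariance calculation. We couple a copy $S$ of $S_n$ with a size-biased
version $S^*$ in such a way that the integer $D=S+1-S^*$ is at least $-1$.
Then
\[
\EE|D|=\EE D+2P(D=-1).
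\]
The first term equals $1-\Var S_n/\lambda$ for every size-bias coupling, and
the second can be read off from the construction. They account for the two
parts of Roos's bound.

The general tools are well known. For size-bias couplings in Poisson
approximation, see \cite[Chapters 1 and 2]{BHJ} or Ross
\cite[Section 4]{Ross}. For size-biasing a sum through a randomly chosen
summand, see Goldstein and Rinott \cite{GR}. Transpositions are the usual
device for permutation statistics, and they occur in both \cite{BHJ} and
\cite{Roos}. The construction closest to ours is the familiar one for
matching problems: keep the permutation if the chosen position is already a
match, and otherwise create a match by one exchange. See, for example, Chen,
Fang and Shao \cite[Section 3.3]{CFS} and, for multisets, Stark
\cite[proof of Theorem 2]{Stark}. What we add is the extension
\eqref{e:w} of this rule to arbitrary success probabilities, combined with
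the standard monotone coupling of the entries within each row.

The results are stated in Section \ref{s:results}. The inequalities are
proved in Section \ref{s:proofs}, and the equality of the three forms of
Roos's bound in Section \ref{s:remaining}. The assumptions of the first
paragraph remain in force throughout.

\section{Results for the total variation and Wasserstein distances}
\label{s:results}

For $a\in\RR$, let $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. For a function
$F$ of two rows $j,k$ and two columns $r,s$, write
\[
\av{F}=\frac{1}{n^2(n-1)}\sum_{(j,k):\,j\neq k}\ \sum_{(r,s):\,r\neq s}
F(j,k,r,s).
\]
We abbreviate $x=p_{j,r}-p_{j,s}$ and $y=p_{k,r}-p_{k,s}$. In this notation,
the quantities introduced in \cite{Roos} are
\[
\gamma'=2\av{x_+y_-},\qquad
\gamma''=\tfrac12\av{|x|\,|y|},\qquad
\gamma'''=\tfrac14\av{(|x|-|y|)^2}.
\]
The coupling leads to one more, namely
\[
\gamma^*=2\av{(1-p_{j,s})\,x_+y_-}\leq\gamma'.
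\]
The following is Theorem 2.1 of \cite{Roos} with the additional intermediate
bound \eqref{e:new}.

\begin{theorem}\label{t:tv}
For every $n\geq2$ and every nonzero $(p_{j,r})\in[0,1]^{n\times n}$,
\begin{align}
\dtv(P^{S_n},\Po(\lambda))
&\leq\frac{1-\ee^{-\lambda}}{\lambda}(\lambda-\Var S_n+\gamma^*)
\label{e:new}\\
&\leq\frac{1-\ee^{-\lambda}}{\lambda}(\lambda-\Var S_n+\gamma')
\label{e:one}\\
&=\frac{1-\ee^{-\lambda}}{\lambda}\Bigl(\sum_j\pb_j^2+\gamma''\Bigr)
\label{e:two}\\
&=\frac{1-\ee^{-\lambda}}{\lambda}
\Bigl(\frac1n\sum_{j,r}p_{j,r}^2-\gamma'''\Bigr).
\label{e:three}
\end{align}
\end{theorem}

\begin{example}
Let $0<b<a\leq1$, and let $p_{j,r}$ equal $a$ for $j=r$ and $b$ otherwise.
Then $x_+y_-$ vanishes unless $(r,s)=(j,k)$. Hence $\gamma'=2(a-b)^2/n$ and
$\gamma^*=(1-b)\gamma'$, so that \eqref{e:new} is strictly better than
\eqref{e:one}. For matrices of zeros and ones the two bounds agree, because
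there $x>0$ forces $p_{j,s}=0$.
\end{example}

The next result contains the Wasserstein bound in
\cite[Theorem 3.1]{Roos}, which has $\gamma'$ in place of $\gamma^*$.

\begin{theorem}\label{t:w}
For $n$ and $(p_{j,r})$ as in Theorem \ref{t:tv},
\[
\dw(P^{S_n},\Po(\lambda))
\leq\min\Bigl\{1,\frac43\sqrt{\frac{2}{\lambda\ee}}\Bigr\}
(\lambda-\Var S_n+\gamma^*).
\]
\end{theorem}

\section{Proofs of the main inequalities}\label{s:proofs}

We quote the classical estimates for the Stein--Chen equation. They concern
the Poisson distribution alone, and they are also quoted in \cite{Roos}.
For (a), see Barbour and Eagleson \cite[Lemma 4(ii)]{BE}. For (b), which is
needed only for Theorem \ref{t:w}, see \cite[pages 14--15]{BHJ}.

\begin{lemma}\label{l:stein}
Suppose that either
\begin{itemize}
\item[\textup{(a)}] $h$ is the indicator of a subset of $\Zpl$ and
$c=(1-\ee^{-\lambda})/\lambda$, or
\item[\textup{(b)}] $h$ is $1$-Lipschitz on $\Zpl$ and
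$c=\min\{1,\frac43\sqrt{2/(\lambda\ee)}\}$.
\end{itemize}
Then there is a function $g:\Zpl\to\RR$ with $|g(m+1)-g(m)|\leq c$ for
$m\geq1$ and
\[
\lambda g(m+1)-mg(m)=h(m)-\int h\,\mathrm{d}\Po(\lambda)
\quad\text{for } m\in\Zpl.
\]
\end{lemma}

\begin{proposition}\label{p:coupling}
There are random variables $S\in\{0,\dots,n\}$ and $S^*\in\{1,\dots,n\}$ on
one probability space such that $S$ is distributed as $S_n$ and
\begin{gather}
\EE(Sg(S))=\lambda\,\EE g(S^*)\quad\text{for all } g:\Zpl\to\RR,
\label{e:sb}\\
\lambda\,\EE|S+1-S^*|=\lambda-\Var S_n+\gamma^*.\label{e:cost}
\end{gather}
\end{proposition}

\begin{proof}
\emph{The construction.} We choose a row $J$ and let it either keep its
column or exchange it for a column in which it has a larger success
probability. Let $\tau_{j,k}$ be the transposition of $j$ and $k$, with
$\tau_{j,j}$ the identity. For a permutation $\sigma$, define the
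nonnegative weights
\begin{equation}\label{e:w}
w(\sigma,j,k)=
\begin{cases}
(p_{j,\sigma(k)}-p_{j,\sigma(j)})_+ & \text{if } k\neq j,\\[2pt]
\sum_i\min\{p_{j,\sigma(i)},p_{j,\sigma(j)}\} & \text{if } k=j.
\end{cases}
\end{equation}
Since $\min\{a,b\}+(a-b)_+=a$, we have
\[
\sum_k w(\sigma,j,k)=n\pb_j,\qquad
\sum_k w(\sigma\circ\tau_{j,k},j,k)=np_{j,\sigma(j)}.
\]
By the first equality, there is a random triple $(\pi,J,K)$ that takes the
value $(\sigma,j,k)$ with probability $w(\sigma,j,k)/(\lambda n\cdot n!)$.
With $\pi^*=\pi\circ\tau_{J,K}$, the two equalities say that
\begin{equation}\label{e:marg}
P(\pi=\sigma,\,J=j)=\frac{\pb_j}{\lambda\,n!},\qquad
P(\pi^*=\sigma,\,J=j)=\frac{p_{j,\sigma(j)}}{\lambda\,n!}.
\end{equation}
Let $U_1,\dots,U_n$ be uniform on $(0,1)$, independent of each other and of
$(\pi,J,K)$. Put
\[
I_{j,r}=\one\{U_j\leq p_{j,r}\},\qquad
S=\sum_i I_{i,\pi(i)},\qquad
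S^*=1+\sum_{i\neq J}I_{i,\pi^*(i)}.
\]
By \eqref{e:marg}, $\pi$ is uniform. A diagonal of $(I_{j,r})$ meets each row
once, so its entries are independent. Thus $S$ is distributed as $S_n$, and
\[
\EE(Sg(S))
=\frac1{n!}\sum_{\sigma,j}p_{j,\sigma(j)}\,
\EE g\Bigl(1+\sum_{i\neq j}I_{i,\sigma(i)}\Bigr)
=\lambda\,\EE g(S^*)
\]
by the second formula in \eqref{e:marg}. This is \eqref{e:sb}.

\smallskip
\emph{The difference.} Only the rows $J$ and $K$ contribute to
\begin{equation}\label{e:D}
D:=S+1-S^*=I_{J,\pi(J)}+I_{K,\pi(K)}-I_{K,\pi(J)}\geq-1,
\end{equation}
and $D\geq0$ if $K=J$. The event $\{K\neq J\}$ is the disjoint union, over
$j\neq k$ and $r\neq s$, of the events
$B_{j,k,r,s}=\{J=j,\,K=k,\,\pi(j)=s,\,\pi(k)=r\}$. Each of them consists of
$(n-2)!$ triples of weight $x_+$, so
\begin{equation}\label{e:B}
\lambda P(B_{j,k,r,s})=\frac{x_+}{n^2(n-1)}.
\end{equation}
On $B_{j,k,r,s}$, we have $D=-1$ exactly when $U_j>p_{j,s}$ and
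$p_{k,r}<U_k\leq p_{k,s}$. This has probability $(1-p_{j,s})y_-$, and hence
$2\lambda P(D=-1)=\gamma^*$. Moreover, \eqref{e:sb} with $g(m)=m$ gives
\begin{equation}\label{e:mean}
\lambda\,\EE D=\lambda(\lambda+1)-\EE S^2=\lambda-\Var S_n.
\end{equation}
Now \eqref{e:cost} follows from $\EE|D|=\EE D+2P(D=-1)$.
\end{proof}

\begin{proof}[Proof of \eqref{e:new}, \eqref{e:one} and Theorem \ref{t:w}]
For $h$, $c$ and $g$ as in Lemma \ref{l:stein}, Proposition
\ref{p:coupling} yields
\[
\Bigl|\EE h(S_n)-\int h\,\mathrm{d}\Po(\lambda)\Bigr|
=\lambda\,\bigl|\EE\bigl(g(S+1)-g(S^*)\bigr)\bigr|
\leq c\,(\lambda-\Var S_n+\gamma^*).
\]
Take the supremum over $h$. For \eqref{e:one}, use $\gamma^*\leq\gamma'$.
\end{proof}

\begin{remark}
If all rows of $(p_{j,r})$ are nonincreasing, then $x$ and $y$ never have
opposite signs. In this case $\gamma^*=\gamma'=0$, and the coupling is
monotone: $S^*\leq S+1$ almost surely. This explains why the bound then
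reduces to $(1-\ee^{-\lambda})(1-\Var S_n/\lambda)$, as observed in
\cite[Remark 2.2]{Roos}.
\end{remark}

\section{Remaining proofs}\label{s:remaining}

\begin{proof}[Proof of \eqref{e:two}]
Take expectations in \eqref{e:D}. By \eqref{e:mean}, \eqref{e:marg} and
\eqref{e:B},
\[
\lambda-\Var S_n=\sum_j\pb_j^2+\av{x_+y}.
\]
Since $y+2y_-=|y|$, adding $\gamma'$ turns the last term into
$\av{x_+|y|}$. Interchanging $r$ and $s$ shows that
$\av{x_+|y|}=\av{x_-|y|}$, so both equal
$\frac12\av{|x|\,|y|}=\gamma''$.
\end{proof}

\begin{proof}[Proof of \eqref{e:three}]
As in \cite{Roos}, expand the square in $\gamma'''$ and use the symmetry
between $j$ and $k$:
\[
\gamma''+\gamma'''=\tfrac14\av{x^2+y^2}
=\frac1{2n^2}\sum_{j,r,s}(p_{j,r}-p_{j,s})^2
=\frac1n\sum_{j,r}p_{j,r}^2-\sum_j\pb_j^2.\qedhere
\]
\end{proof}

\end{document}
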